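\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\bl}{\bar\lambda}

\begin{document}
\title{Re-Centered Wasserstein Robustness Stabilizes\\ Performative Prediction at Every Feedback Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deployed model can change the data on which it is later retrained. The standard guarantees that retraining settles on one model, including the distributionally robust ones, need a smooth loss and feedback that is weak relative to that smoothness. We remove both requirements by one change to the Lagrangian relaxation of Wasserstein robust optimization: before the adversary acts, the learner may move the center of the ambiguity set at a quadratic cost. For an $m$-strongly convex loss, with no smoothness or concavity in the data, the resulting learning rule is Lipschitz in the $2$-Wasserstein distance. Its constant depends only on $m$ and the two penalties. Hence, for any sensitivity $\varepsilon$, penalties of order $m/\varepsilon^2$ make retraining converge linearly to a unique point, which can be learned at a dimension-free statistical rate. This point is at least as good as the global robust performative optimum against an adversary whose inverse penalty is larger by $2\varepsilon^2/m$. The constant $2$ cannot be lowered with subexponentially many deployments. Finally, we determine the minimax price of guaranteed convergence over all time-invariant retraining schemes. For $p$ parameters, a loss that is $L$-Lipschitz in the data, and sensitivity in the $r$-Wasserstein distance, it is $\Theta(p^{\max\{2/r-1,0\}}L^2\varepsilon^2/m)$. The price is dimension-free exactly when $r\ge2$, and re-centering then attains it within a factor $4/3$.
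\end{abstract}

\begin{IEEEkeywords}
Decision-dependent distributions, distributionally robust optimization, Lasry--Lions regularization, stabilization
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Predictions that guide decisions about people also influence how those people behave. Borrowers adapt to a credit score, and drivers react to a congestion forecast. A learner that retrains on such data is part of a feedback loop, which is modeled by performative prediction \cite{perdomo}. The basic question is whether this loop comes to rest, and whether it does so at a good model.

The classical answer is a small-gain theorem. Suppose that the loss is $m$-strongly convex, its gradient is $\beta$-Lipschitz in the data, and the distribution is $\varepsilon$-Lipschitz in the model. Then retraining converges if $\varepsilon\beta<m$ \cite{perdomo,mendler,drusvyatskiy}. Slightly above this threshold, finding a stable model is PPAD-hard \cite{anagnostides}. For losses such as the hinge or absolute loss, no finite $\beta$ exists, and retraining can cycle however small $\varepsilon$ is.

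Distributionally robust optimization (DRO) protects a model against shifts of its data \cite{esfahani,sinha}, so it is a natural candidate for calming the loop. Wang, Wang and Johansson \cite{wang} study retraining with a Lagrangian relaxation of Wasserstein DRO. Their convergence theorems are again small-gain theorems, and they also require the adversary's problem to be strongly concave. This leaves open whether robustness can itself be the source of stability for general losses, and what that would cost. The usual formulations cannot play this role: Section~\ref{sec:examples} gives a scalar problem on which retraining cycles for every constant penalty, every radius and every ridge weight.

\begin{table}[h]
\centering
\caption{Requirements of convergence guarantees for retraining.}
\label{tab:comparison}
\begin{tabular}{lccccc}
\hline
Ref. & Output & Smooth loss & Concave adversary & Weak feedback & Sensitivity metric\\
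\hline
\cite{perdomo,mendler,drusvyatskiy} & one model & needed & -- & needed & $W_1$\\
\cite{wang} & one model & needed & needed & needed & $W_1$\\
\cite{farina1,farina2} & mixture & not needed & -- & not needed & none\\
\hline
\textbf{This work} & one model & not needed & not needed & not needed & $W_2$; any $W_r$ in Theorem~\ref{thm:price}\\
\hline
\end{tabular}
\end{table}

\subsection{Our Contributions}

We let the learner re-center the ambiguity set, paying a squared transport cost to do so. Training remains a convex program and uses the same kind of inner maximization as before. The change has the following consequences.

(1) Stabilization: If the robustness penalty $\lambda$ and the re-centering penalty $\nu$ satisfy $\lambda+\nu<2m/\varepsilon^2$, retraining is a contraction. The condition is sharp, and the loss enters it only through $m$ (Theorem~\ref{thm:rrm}).

(2) Limited data: The stable point of the true population can be learned with mean squared error $O(1/n)$, either from $n$ fresh samples or from a fixed panel of $n$ agents. Neither dimension enters the bounds (Theorem~\ref{thm:sgd}).

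(3) Global optimality: The stable point competes with the global robust performative optimum after a shift of $2\varepsilon^2/m$ in the inverse penalty, and this constant is optimal (Theorem~\ref{thm:opt}). The method extends to unknown problem constants and to any number of learners (Corollary~\ref{cor:main}).

(4) Minimax price: For every Wasserstein order $r\ge1$, we find, up to absolute constants, the least suboptimality at which any time-invariant scheme can guarantee convergence (Theorem~\ref{thm:price}).

Results (1)--(3) measure sensitivity in $W_2$, which is a stronger requirement than the $W_1$ condition of \cite{perdomo,wang}. Result (4) shows that a dimension-free guarantee is impossible for any smaller order, and gives an order-optimal scheme for each such order.

\subsection{Related literature}

Robust versions of performative prediction appear in \cite{xue,jia,wang}. Our starting point is the formulation of \cite{wang}. Jia et al.\ \cite{jia} observe that when the worst-case risk equals the nominal risk plus a strongly convex regularizer, the extra curvature widens the range of convergence. That range is still inversely proportional to $\beta$. Farina and Perdomo \cite{farina1,farina2} obtain stable mixtures of models under arbitrary feedback, and reduce them to a single model when $\varepsilon\beta\le m$. We obtain a single model by changing the training objective, so there is no conflict with the hardness result of \cite{anagnostides}. Table~\ref{tab:comparison} summarizes the comparison.

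The idea that robustness can make equilibria tractable comes from game theory. Mazumdar, Panaganti and Shi \cite{mazumdar} establish it for finite games with risk-averse, boundedly rational players. Velasevic, Lanzetti and Mazumdar \cite{velasevic} prove strong monotonicity for dynamic games with penalized adversaries, provided that each adversary's problem is strongly concave. Lowering the penalty can destroy this concavity, and their certificate then ends unless the cost penalizes the disturbance directly. Re-centering removes this obstruction in our setting.

As a function of the data, our surrogate is the double envelope of Lasry and Lions \cite{lasry}, and its two-sided curvature bounds are theirs. To our knowledge, its use as a stabilizer and the loss-independent inequality of Lemma~\ref{lem:monotone} are new. The special role of the exponent $2$ is familiar from Kirszbraun-type extension theorems \cite{lang}. Pessimistic and optimistic Wasserstein risks are used separately in \cite{rodemann} to bound generalization under performativity. Theorem~\ref{thm:opt} is a bicriteria bound in the style of \cite{roughgarden}. Theorem~\ref{thm:price} borrows the Gibbs distribution from the exponential mechanism \cite{mcsherry} and the hypercube argument from \cite{assouad}.

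Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:main} introduces the surrogate and proves convergence. Section~\ref{sec:subopt} treats suboptimality and lower bounds. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. The longer proofs are collected in the Appendix.

\section{Preliminaries and problem statement}\label{sec:problem}

\subsection{Performative prediction}

Models lie in a compact convex set $\Theta\subset\R^p$, and data lie in a closed convex set $\Xi\subset\R^d$. All norms are Euclidean. We write $\mathcal D(\Xi)$ for the distributions on $\Xi$ with finite second moment, and $\delta_x$ for a point mass. For $r\ge1$, let
\[
W_r(\PP,\QQ)=\min\big\{(\E\|X-Y\|^r)^{1/r}:X\sim\PP,\ Y\sim\QQ\big\}.
\]
Deploying $\theta$ produces the distribution $\PP(\theta)\in\mathcal D(\Xi)$. The map $\PP(\cdot)$ is unknown to the learner, and it may be a population map or an empirical one. It is \emph{$(r,\varepsilon)$-sensitive} if
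\[
W_r(\PP(\theta),\PP(\theta'))\le\varepsilon\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'\in\Theta .
\]
The performative risk of a loss $l$ is $\PR(\theta)=\E_{\xi\sim\PP(\theta)}[l(\theta,\xi)]$.

\begin{assumption}\label{as:loss}
The loss $l:\Theta\times\Xi\to\R$ is continuous, satisfies $|l(\theta,\zeta)|\le C(1+\|\zeta\|)$ for some $C$, and is $m$-strongly convex in $\theta$ with $m>0$.
\end{assumption}

\begin{assumption}\label{as:map}
The map $\PP(\cdot)$ is $(2,\varepsilon)$-sensitive for some $\varepsilon>0$.
\end{assumption}

The growth condition is automatic when $\Xi$ is compact, and $C$ appears in none of our guarantees. Assumption~\ref{as:map} holds whenever each agent's response is $\varepsilon$-Lipschitz in $\theta$, as in the credit scoring model of \cite{perdomo,wang}.

For a convex $J:\Theta\to\R$, subgradients are taken relative to $\Theta$. That is, $v\in\partial J(\theta)$ means $J(\theta')\ge J(\theta)+v^\top(\theta'-\theta)$ for all $\theta'\in\Theta$. In particular, $\theta$ minimizes $J$ if and only if $0\in\partial J(\theta)$.

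\subsection{Distributionally robust performative prediction}

For a penalty $\lambda>0$, the usual robust surrogate is
\[
f_\lambda(\theta,\xi)=\sup_{\zeta\in\Xi}\big\{l(\theta,\zeta)-\lambda\|\zeta-\xi\|^2\big\}.
\]

\begin{lemma}[\cite{sinha}]\label{lem:dual}
For continuous $l$ and any $\PP\in\mathcal D(\Xi)$,
\[
\sup_{\QQ}\big\{\E_\QQ[l(\theta,\zeta)]-\lambda W_2^2(\QQ,\PP)\big\}=\E_\PP[f_\lambda(\theta,\xi)].
\]
\end{lemma}

As in \cite{wang}, the robust performative risk is $\PR_\lambda(\theta)=\E_{\xi\sim\PP(\theta)}[f_\lambda(\theta,\xi)]$. A smaller penalty means a stronger adversary. We seek a retraining rule that converges under Assumptions~\ref{as:loss} and~\ref{as:map} alone, and whose limit competes with the global minimizers of $\PR_\lambda$ and $\PR$.

\section{Main results}\label{sec:main}

Fix $\lambda,\nu>0$, and define $\bl$ by $1/\bl=1/\lambda+1/\nu$. The \emph{re-centered surrogate} and its risk are
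\begin{equation}\label{eq:g}
g(\theta,\xi)=\inf_{\eta\in\Xi}\big\{f_{\bl}(\theta,\eta)+\nu\|\eta-\xi\|^2\big\},
\qquad J_\PP(\theta)=\E_{\xi\sim\PP}[g(\theta,\xi)].
\end{equation}
Applying Lemma~\ref{lem:dual} to $l$ and then to $-f_{\bl}$ gives
\[
J_\PP(\theta)=\inf_{\PP'}\sup_{\QQ}\big\{\E_\QQ[l(\theta,\zeta)]-\bl W_2^2(\QQ,\PP')+\nu W_2^2(\PP',\PP)\big\}.
\]
Thus the learner first moves the center from $\PP$ to $\PP'$, and the adversary then attacks $\PP'$. The next lemma shows that this preserves both convexity and robustness at level $\lambda$.

\begin{lemma}\label{lem:g}
Under Assumption~\ref{as:loss}, $g$ is continuous, grows at most linearly in $\xi$, and has the following properties.
\begin{enumerate}
\item $l\le f_\lambda\le g\le f_{\bl}$.
\item The function $g(\theta,\xi)-\frac m2\|\theta\|^2+\lambda\|\xi\|^2$ is jointly convex, and $g(\theta,\xi)-\nu\|\xi\|^2$ is concave in $\xi$.
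\item If $0<\nu_*\le\nu$ and $1/\lambda_*=1/\lambda+1/\nu_*$, then $g(\theta,\xi)\le f_{\lambda_*}(\theta,\xi')+\nu_*\|\xi-\xi'\|^2$ for all $\xi,\xi'\in\Xi$.
\item If $l$ is Lipschitz in one of its arguments, so is $g$, with the same constant. If $l$ is $L$-Lipschitz in $\zeta$, then $f_a\le l+L^2/(4a)$ for every $a>0$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. It follows that $J_\PP$ is continuous and $m$-strongly convex. Denote its unique minimizer by $A(\PP)$, and call $\theta_s$ \emph{stable} if $\theta_s=A(\PP(\theta_s))$. The following inequality replaces all the smoothness assumptions of the small-gain theory.

\begin{lemma}\label{lem:monotone}
Let Assumption~\ref{as:loss} hold. For all $\PP,\QQ\in\mathcal D(\Xi)$, $v\in\partial J_\PP(\theta)$ and $v'\in\partial J_\QQ(\theta')$,
\begin{equation}\label{eq:monotone}
(v-v')^\top(\theta-\theta')\ge m\|\theta-\theta'\|^2-\frac{\lambda+\nu}{2}\,W_2^2(\PP,\QQ).
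\end{equation}
\end{lemma}

\begin{proof}
Put $b=\nu-\bl=\nu^2/(\lambda+\nu)$. The objective in \eqref{eq:g} can be written as
\begin{equation}\label{eq:Psi}
\Psi(\theta,\eta,\xi)=h(\theta,\eta)+\tfrac m2\|\theta\|^2+b\|\eta\|^2-2\nu\xi^\top\eta+\nu\|\xi\|^2,
\end{equation}
where
\[
h(\theta,\eta)=\sup_{\zeta\in\Xi}\big\{l(\theta,\zeta)-\tfrac m2\|\theta\|^2+2\bl\eta^\top\zeta-\bl\|\zeta\|^2\big\}.
\]
The function $h$ is a supremum of jointly convex functions of $(\theta,\eta)$. It is therefore jointly convex, however $l$ depends on $\zeta$.

Take two triples $(\theta,\eta,\xi)$ and $(\theta',\eta',\xi')$, and write $\Delta_\theta=\theta'-\theta$, $\Delta_\eta=\eta'-\eta$ and $\Delta_\xi=\xi'-\xi$. For $t\in(0,1)$, move $(\theta,\eta)$ and $(\theta',\eta')$ toward each other by the fraction $t$. The sum of the two values of $h$ does not increase. Expanding the quadratic terms gives
\begin{align*}
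&\Psi(\theta+t\Delta_\theta,\eta+t\Delta_\eta,\xi)+\Psi(\theta'-t\Delta_\theta,\eta'-t\Delta_\eta,\xi')-\Psi(\theta,\eta,\xi)-\Psi(\theta',\eta',\xi')\\
&\qquad\le-t(1-t)m\|\Delta_\theta\|^2-2t(1-t)b\|\Delta_\eta\|^2+2t\nu\Delta_\xi^\top\Delta_\eta\\
&\qquad\le-t(1-t)m\|\Delta_\theta\|^2+\frac{t}{1-t}\,\frac{\lambda+\nu}{2}\|\Delta_\xi\|^2 .
\end{align*}
The last step maximizes over $\Delta_\eta$ and uses $\nu^2/b=\lambda+\nu$. Bound the first two terms from below by $g$, take the infimum over $\eta$ and $\eta'$, and integrate against an optimal coupling of $\PP$ and $\QQ$. This yields
\[
J_\PP(\theta+t\Delta_\theta)-J_\PP(\theta)+J_\QQ(\theta'-t\Delta_\theta)-J_\QQ(\theta')
\le-t(1-t)m\|\Delta_\theta\|^2+\frac{t}{1-t}\,\frac{\lambda+\nu}{2}W_2^2(\PP,\QQ).
\]
The left side is at least $t(v-v')^\top\Delta_\theta$. Divide by $t$ and let $t\downarrow0$.
\end{proof}

From now on, we write
\[
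K=\sqrt{\frac{\lambda+\nu}{2m}},\qquad\kappa=K\varepsilon,\qquad\gamma=m(1-\kappa^2),\qquad\nu_0=\frac{m}{2\varepsilon^2}.
\]
The \emph{default penalties} $\lambda=\nu=\nu_0$ give $\kappa=1/\sqrt2$ and $\gamma=m/2$.

\subsection{Re-centered risk minimization}

Algorithm~\ref{alg:rrm} repeatedly minimizes the re-centered risk. For an empirical distribution on $\xi_1,\dots,\xi_n$, one step solves
\begin{equation}\label{eq:program}
\min_{\theta\in\Theta,\ \eta_1,\dots,\eta_n\in\Xi}\ \frac1n\sum_{i=1}^n\big[f_{\bl}(\theta,\eta_i)+\nu\|\eta_i-\xi_i\|^2\big].
\end{equation}
By \eqref{eq:Psi}, this problem is jointly strongly convex in all its variables.

\begin{algorithm}[h]
\caption{Re-centered repeated risk minimization}\label{alg:rrm}
\begin{algorithmic}[1]
\REQUIRE Initial model $\theta_0$, penalties $\lambda,\nu$, tolerance $e\ge0$
\FOR{$t=0,1,\dots$}
\STATE Deploy $\theta_t$ and collect data from $\PP(\theta_t)$
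\STATE Find $\theta_{t+1}\in\Theta$ with $\E\big[J_{\PP(\theta_t)}(\theta_{t+1})-\min J_{\PP(\theta_t)}\big]\le e$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rrm}
Let Assumptions~\ref{as:loss} and~\ref{as:map} hold.
\begin{enumerate}
\item For all $\PP,\QQ\in\mathcal D(\Xi)$, we have $\|A(\PP)-A(\QQ)\|\le K\,W_2(\PP,\QQ)$.
\item If $\lambda+\nu<2m/\varepsilon^2$, that is, if $\kappa<1$, there is a unique stable point $\theta_s$, and Algorithm~\ref{alg:rrm} satisfies
\[
\big(\E\|\theta_t-\theta_s\|^2\big)^{1/2}\le\kappa^t\|\theta_0-\theta_s\|+\frac{\sqrt{2e/m}}{1-\kappa}.
\]
\item If $\lambda+\nu\ge2m/\varepsilon^2$, there is a scalar instance satisfying both assumptions on which the exact iteration cycles.
\end{enumerate}
\end{theorem}

\begin{proof}
Claim 1 is \eqref{eq:monotone} with $v=v'=0$. It makes $\theta\mapsto A(\PP(\theta))$ a $\kappa$-Lipschitz map of $\Theta$ into itself, which has a unique fixed point when $\kappa<1$. Strong convexity gives $\E\|\theta_{t+1}-A(\PP(\theta_t))\|^2\le2e/m$. Claim 2 follows from Minkowski's inequality and a geometric series.

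For claim 3, let $\Xi=[-1,1]$, $\Theta=[-a,a]$, $c=\sqrt{m/(2b)}$ and
\[
l(\theta,\zeta)=\tfrac m2\theta^2+\bl\zeta^2-2\bl c\,\theta\zeta .
\]
Then $h(\theta,\eta)=2\bl|\eta-c\theta|$ and $K=\nu c/m$. Let $a$ be small and $|\xi|\le a/K$. The point $(\theta,\eta)=(K\xi,cK\xi)$ is then feasible, and $s=\nu\xi/(2\bl)$ lies in $[-1,1]$. The optimality conditions for \eqref{eq:Psi},
\[
m\theta-2\bl cs=0,\qquad 2b\eta-2\nu\xi+2\bl s=0,
\]
hold at this point, so $A(\delta_\xi)=K\xi$. The map $\PP(\theta)=\delta_{-\theta/K}$ has sensitivity $1/K\le\varepsilon$, and it gives $\theta_{t+1}=-\theta_t$.
\end{proof}

\begin{remark}
Solving \eqref{eq:program} requires global maximizers for the inner problem defining $f_{\bl}$. This amounts to finitely many convex programs when $l$ is a maximum of finitely many functions concave in $\zeta$. It is a scalar search when $\Xi=\R^d$ and the data enter $l$ only through $\theta^\top\zeta$. For general losses it can be hard, as in ordinary Wasserstein DRO \cite{sinha}. Our results count deployments and samples, and make no claim about the cost of this search.
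\end{remark}

\subsection{Re-centered gradient descent and limited data}

Lemma~\ref{lem:monotone} also controls first-order updates. Algorithm~\ref{alg:sgd} uses one fresh sample per deployment, and allows an error in the computed subgradient.

\begin{algorithm}[h]
\caption{Re-centered repeated gradient descent}\label{alg:sgd}
\begin{algorithmic}[1]
\REQUIRE Initial model $\theta_0$, penalties $\lambda,\nu$, tolerance $e\ge0$
\FOR{$t=0,1,\dots$}
\STATE Deploy $\theta_t$ and draw $\xi_t\sim\PP(\theta_t)$
\STATE Compute $v_t$ within distance $e$ of a subgradient $w_t\in\partial_\theta g(\theta_t,\xi_t)$
\STATE Set $\theta_{t+1}=\mathrm{Proj}_\Theta\big(\theta_t-\frac{2}{\gamma(t+2)}v_t\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sgd}
Let Assumptions~\ref{as:loss} and~\ref{as:map} hold, and let $\kappa<1$.
\begin{enumerate}
\item If $\E\|v_t\|^2\le G^2$ for all $t$, then Algorithm~\ref{alg:sgd} satisfies, for all $n\ge1$,
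\[
\E\|\theta_n-\theta_s\|^2\le\frac{4G^2}{\gamma^2(n+1)}+\frac{e^2}{\gamma^2}.
\]
\item Suppose that $l$ is $G$-Lipschitz in $\theta$, and that $\PP(\theta)$ is the law of the response $x(\theta,\omega)$ of a random agent $\omega$, where each $x(\cdot,\omega)$ is $\varepsilon$-Lipschitz. Draw $n$ independent agents once, and let $\hat\PP(\theta)=\frac1n\sum_i\delta_{x(\theta,\omega_i)}$. Then $\hat\PP(\cdot)$ satisfies Assumption~\ref{as:map}, and its stable point $\hat\theta_s$ obeys
\[
\E\|\hat\theta_s-\theta_s\|^2\le\frac{G^2}{\gamma^2n}.
\]
\end{enumerate}
\end{theorem}

The proof is in the Appendix.

\begin{remark}
The guarantees of \cite{wang} concern the empirical map. Claim 2 connects such a map to the population, even though the same agents are reused in every round. It does not require the ambiguity set to contain the true distribution, so the slow convergence of empirical measures in Wasserstein distance plays no role.
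\end{remark}

\section{Suboptimality guarantee}\label{sec:subopt}

A constant learning rule is also stable, so convergence matters only if the limit is a good model. We first compare the limit with the global optimum, and then with the limit of every other convergent scheme.

\subsection{Comparison with the robust performative optimum}

\begin{theorem}\label{thm:opt}
Let Assumptions~\ref{as:loss} and~\ref{as:map} hold.
\begin{enumerate}
\item Every stable point satisfies
\begin{equation}\label{eq:opt}
\PR_\lambda(\theta_s)\le J_{\PP(\theta_s)}(\theta_s)\le\inf_{\theta\in\Theta}\PR_{\lambda_*}(\theta),
\qquad\frac1{\lambda_*}=\frac1\lambda+\max\Big\{\frac1\nu,\frac{2\varepsilon^2}{m}\Big\}.
\end{equation}
For $\nu=\nu_0$ the shift in the inverse penalty is $2\varepsilon^2/m$. For the default penalties, $\lambda_*=\lambda/2$.
\item Let $0<c<1/2$ and $0<1/\lambda'<1/\lambda+(1-2c)\,2\varepsilon^2/m$. For each $p$ there is a loss with the following property. For every randomized algorithm that makes $T$ deployments, observes the induced distributions exactly, and outputs $\hat\theta$, there is a $(2,\varepsilon)$-sensitive map on which
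\[
\Pr\Big[\PR_\lambda(\hat\theta)\le\inf_\theta\PR_{\lambda'}(\theta)\Big]\le(T+1)\exp(-pc^2/2).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The first inequality in \eqref{eq:opt} follows from $f_\lambda\le g$. For the second, put $\nu_*=\min\{\nu,\nu_0\}$ and fix $\theta\in\Theta$. Use strong convexity, and then integrate claim 3 of Lemma~\ref{lem:g} against an optimal coupling:
\begin{align*}
J_{\PP(\theta_s)}(\theta_s)&\le J_{\PP(\theta_s)}(\theta)-\tfrac m2\|\theta-\theta_s\|^2\\
&\le\PR_{\lambda_*}(\theta)+\nu_*W_2^2(\PP(\theta_s),\PP(\theta))-\tfrac m2\|\theta-\theta_s\|^2\le\PR_{\lambda_*}(\theta).
\end{align*}
The last step uses $\nu_*\varepsilon^2\le m/2$.

For claim 2, let $\Xi=\R$, let $\Theta$ be the centered ball of radius $a=\varepsilon/m$, and let $l(\theta,\zeta)=\frac m2\|\theta\|^2+\zeta$. Then $\PR_\lambda=\PR+1/(4\lambda)$ for every penalty. For a unit vector $u$, let $\PP_u(\theta)$ be the point mass at $-\varepsilon(u^\top\theta-ca)_+$. This map is $(2,\varepsilon)$-sensitive. We have $\PR(au)=-(1-2c)\varepsilon^2/(2m)$, while $\PR(\theta)\ge0$ whenever $u^\top\theta\le ca$. By the choice of $\lambda'$, success requires $u^\top\hat\theta>ca$.

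Draw $u$ uniformly from the sphere, and run the algorithm with every answer equal to $\delta_0$. Its $T$ deployments and its output are then independent of $u$. Each of them satisfies $u^\top\theta>ca$ with probability at most $\exp(-pc^2/2)$, by the bound on spherical caps \cite[Lemma 2.2]{ball}. If none does, this run coincides with the run on $\PP_u$, and it fails. Averaging over $u$ proves the claim.
\end{proof}

\begin{remark}
The middle term of \eqref{eq:opt} is the final training objective, which the learner observes. It certifies an upper bound on the robust risk of the deployed model. It also certifies a lower bound on $\PR_{\lambda_*}$ for every model, including those never deployed, although $\PR_{\lambda_*}$ may be nonconvex.
\end{remark}

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{as:loss} and~\ref{as:map} hold, let $l$ be $L$-Lipschitz in $\zeta$, and run Algorithm~\ref{alg:rrm} with $e=0$.
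\begin{enumerate}
\item (Nominal risk.) For $\nu=\nu_0$ and any $\lambda<3\nu_0$, the iterates converge linearly, and
\[
\PR(\theta_s)-\inf_\theta\PR(\theta)\le\frac{L^2\varepsilon^2}{2m}+\frac{L^2}{4\lambda}.
\]
The bound equals $L^2\varepsilon^2/m$ for the default penalties, and tends to $\frac23L^2\varepsilon^2/m$ as $\lambda\uparrow3\nu_0$.
\item (Unknown constants.) Start with $\lambda=\nu=\lambda_0$. Halve both penalties whenever two consecutive steps with the same penalties violate $\|\theta_{t+1}-\theta_t\|\le\|\theta_t-\theta_{t-1}\|/\sqrt2$. The iterates converge to a model with suboptimality at most $\max\{2L^2\varepsilon^2/m,\ L^2/(2\lambda_0)\}$.
\item (Many learners.) Consider a game as in \cite{narang}. Player $i$ has a loss as above, with constants $m_i$ and $L_i$, and its data satisfy $W_2(\PP_i(\theta),\PP_i(\theta'))\le\varepsilon_i\max_j\|\theta^j-\theta'^j\|$. If each player uses its own default penalties, simultaneous retraining converges at rate $1/\sqrt2$ to a unique profile. At this profile, player $i$ cannot lower its performative risk by more than $L_i^2\varepsilon_i^2/m_i$ by deviating alone.
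\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:opt} and Lemma~\ref{lem:g}, every stable point has suboptimality at most $L^2/(4\lambda_*)$. Together with Theorem~\ref{thm:rrm}, this gives claim 1.

In claim 2, no violation occurs once $\lambda\le\nu_0$. The penalty is therefore eventually constant and at least $\min\{\lambda_0,\nu_0/2\}$. From then on the steps shrink geometrically. The limit is stable because $A\circ\PP$ is continuous, and $1/\lambda_*\le\max\{2/\lambda_0,4/\nu_0\}$.

In claim 3, the first claim of Theorem~\ref{thm:rrm} makes the joint update a $1/\sqrt2$-contraction in the norm $\max_j\|\theta^j\|$. Apply claim 1 to each player with the others held fixed.
\end{proof}

\subsection{The minimax price of convergence}

A \emph{retraining scheme} consists of a nonempty state set $S$, an output map $O:S\to\Theta$, and an update map $U:S\times\mathcal D(\Xi)\to S$. It runs as
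\[
\theta_t=O(s_t),\qquad s_{t+1}=U(s_t,\PP(\theta_t)).
\]
The scheme may depend on everything except the map $\PP(\cdot)$, and it need not be continuous or efficient. The definition covers both algorithms of \cite{wang} with any decision-dependent penalty, as well as damping, momentum and sliding windows.

Call a scheme \emph{$(r,\varepsilon)$-convergent} if, for every $(r,\varepsilon)$-sensitive map, it has a rest state $s_\infty=U(s_\infty,\PP(O(s_\infty)))$ such that $\theta_t\to O(s_\infty)$ from every initial state. Requiring a common limit rules out schemes that merely freeze wherever they happen to be. Define
\[
\Pi_r(p)=\sup_{\Theta,\Xi,l}\ \inf_{\text{schemes}}\ \sup_{\PP(\cdot)}\Big[\PR(O(s_\infty))-\inf_\theta\PR(\theta)\Big].
\]
The outer supremum is over all problems with $\Theta\subset\R^p$ that satisfy Assumption~\ref{as:loss} and are $L$-Lipschitz in $\zeta$. The infimum is over $(r,\varepsilon)$-convergent schemes, and the inner supremum is over $(r,\varepsilon)$-sensitive maps.

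For $r<2$, we replace the minimizer of the re-centered risk by its Gibbs mean at a temperature $\tau>0$:
\begin{equation}\label{eq:gibbs}
A_\tau(\PP)=\frac{\int_\Theta\theta\exp(-J_\PP(\theta)/\tau)\,d\theta}{\int_\Theta\exp(-J_\PP(\theta)/\tau)\,d\theta}.
\end{equation}
We may assume that $\Theta$ has nonempty interior, by passing to its affine hull. The rule \eqref{eq:gibbs} still outputs a single deterministic model.

\begin{lemma}\label{lem:gibbs}
Let Assumption~\ref{as:loss} hold, let $l$ be $L$-Lipschitz in $\zeta$, and put $K_1=L/\sqrt{m\tau}$. Then $J_\PP(A_\tau(\PP))\le\min J_\PP+p\tau$. Moreover, for $1\le r\le2$,
\[
\|A_\tau(\PP)-A_\tau(\QQ)\|\le2K\,(K_1/K)^{2/r-1}\,W_r(\PP,\QQ).
\]
\end{lemma}

\begin{theorem}\label{thm:price}
For all $p\ge1$ and $m,L,\varepsilon>0$,
\begin{align*}
\frac12\cdot\frac{L^2\varepsilon^2}{m}&\le\Pi_r(p)\le\frac23\cdot\frac{L^2\varepsilon^2}{m}&&\text{if }r\ge2,\\
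\frac{p^{2/r-1}}{32}\cdot\frac{L^2\varepsilon^2}{m}&\le\Pi_r(p)\le16\,p^{2/r-1}\cdot\frac{L^2\varepsilon^2}{m}&&\text{if }1\le r<2.
\end{align*}
The upper bounds come from linearly convergent retraining with $A$ and $A_\tau$, respectively. The lower bounds hold with one-dimensional data.
\end{theorem}

Both proofs are in the Appendix.

\begin{remark}
The instance behind the lower bound $L^2\varepsilon^2/(2m)$ gives the same gap for an exact stable point of the nominal loss. Such a point may be neither unique nor efficiently computable. For $r\ge2$, uniqueness and linear convergence therefore raise the worst-case gap by a factor of at most $4/3$. For $r<2$, every convergent scheme loses a power of the model dimension.
\end{remark}

\section{Examples}\label{sec:examples}

The following examples are solved in closed form. The first two show that each half of \eqref{eq:g} is needed.

\emph{Robustness alone fails.} Let $\Theta=[-1,1]$, $\Xi=\R$, and
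\[
l(\theta,\zeta)=\tfrac m2\theta^2+L|\zeta-\varepsilon\theta|,\qquad\PP(\theta)=\delta_{-\varepsilon\theta}.
\]
Here $f_\lambda=l+L^2/(4\lambda)$, and the worst case over a Wasserstein ball of radius $\rho$ adds $L\rho$ to the risk. For every $\lambda$ and $\rho$, robust retraining thus minimizes $\frac m2\theta^2+L\varepsilon|\theta+\theta_t|$. This gives $\theta_{t+1}=-\theta_t$ whenever $|\theta_t|\le L\varepsilon/m$. An extra ridge term only shrinks the range of the cycles. Re-centering replaces the absolute value by a Huber function. With $\nu=\nu_0$, it gives $\theta_{t+1}=-\theta_t/2$ on the same range.

\emph{Re-centering alone fails.} Let $\Xi=\R$ and $l(\theta,\zeta)=\frac m2\theta^2-c\theta\zeta$ with $c>0$. Nominal retraining has gain $c/m$, which can be arbitrarily large. Moving the center without an adversary subtracts $c^2\theta^2/(4\nu)$, which raises the gain or destroys convexity. With the adversary, $g=l+c^2\theta^2/(4\lambda)$. The gain becomes $c/(m+c^2/(2\lambda))\le\sqrt{\lambda/(2m)}$, uniformly in $c$.

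\emph{Credit scoring with the hinge loss.} Let $\xi=yx\in\R^p$ be the feature vector multiplied by its label $y\in\{-1,1\}$, and let $l(\theta,\zeta)=\frac m2\|\theta\|^2+(1-\theta^\top\zeta)_+$. Then
\[
f_{\bl}(\theta,\eta)=\tfrac m2\|\theta\|^2+\max_{0\le a\le1}a\big(1-\theta^\top\eta+\|\theta\|^2/(4\bl)\big).
\]
Exchanging the minimum over $\eta$ with the maximum over $a$ gives
\[
g(\theta,\xi)=\frac m2\|\theta\|^2+\max_{0\le a\le1}\Big\{a(1-\theta^\top\xi)+\Big(\frac{a}{4\lambda}+\frac{a(1-a)}{4\nu}\Big)\|\theta\|^2\Big\}.
\]
Re-centering contributes only the term $a(1-a)$, which affects applicants near the robust margin. Suppose that applicants shift their manipulable features by $-\varepsilon$ times the corresponding weights, as in \cite{perdomo,wang}. Then retraining with the default penalties contracts at rate $1/\sqrt2$, for every $\varepsilon$ and every data set.

\section{Conclusion}\label{sec:conclusion}

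A learner that may move the center of its Wasserstein ambiguity set can stabilize retraining for strongly convex losses at any feedback strength, without smoothness or concavity. The limit is unique, learnable at a dimension-free rate, and competitive with the global robust performative optimum. The loss in accuracy is minimax optimal up to a constant, and it is free of the dimension exactly for Wasserstein orders $r\ge2$. We have not determined the exact constant between $1/2$ and $2/3$ in Theorem~\ref{thm:price}. We also do not know whether a dimension-free price is attainable for general losses without a global search by the adversary.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:g}]
Assumption~\ref{as:loss} gives $l(\theta,\xi)\le f_a(\theta,\xi)\le C(1+\|\xi\|)+C^2/(4a)$. The quadratic penalties therefore confine the optimizers in $f_a$ and $g$ to compact sets, locally uniformly in $(\theta,\xi)$, and both functions are continuous. Linear growth of $g$ follows from claim 1. We use the identity
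\begin{equation}\label{eq:identity}
\lambda\|x\|^2+\nu\|y\|^2=\bl\|x+y\|^2+\frac{\|\lambda x-\nu y\|^2}{\lambda+\nu}.
\end{equation}

1) Taking $\eta=\xi$ gives $g\le f_{\bl}$. By \eqref{eq:identity} with $x=\zeta-\xi$ and $y=\xi-\eta$,
\[
l(\theta,\zeta)-\lambda\|\zeta-\xi\|^2\le l(\theta,\zeta)-\bl\|\zeta-\eta\|^2+\nu\|\eta-\xi\|^2 .
\]
Take the supremum over $\zeta$ and then the infimum over $\eta$ to get $f_\lambda\le g$.

2) By \eqref{eq:identity} with $x=\xi$ and $y=\eta-\xi$,
\[
g(\theta,\xi)-\tfrac m2\|\theta\|^2+\lambda\|\xi\|^2=\inf_{\eta\in\Xi}\Big\{h(\theta,\eta)+\frac{\|(\lambda+\nu)\xi-\nu\eta\|^2}{\lambda+\nu}\Big\},
\]
with $h$ as in \eqref{eq:Psi}. Minimizing a jointly convex function over $\eta$ in a convex set preserves convexity. Also, by \eqref{eq:Psi}, $g-\nu\|\xi\|^2$ is an infimum of affine functions of $\xi$.

3) Put $t=\nu_*/\nu$, $\eta=\xi+t(\xi'-\xi)\in\Xi$ and $D=\|\xi-\xi'\|$. Since $1/\bl+(1-t)/\nu_*=1/\lambda_*$, the Cauchy--Schwarz inequality gives, for every $\zeta$,
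\[
\lambda_*\|\zeta-\xi'\|^2\le\lambda_*\big(\|\zeta-\eta\|+(1-t)D\big)^2\le\bl\|\zeta-\eta\|^2+(1-t)\nu_*D^2 .
\]
Hence $f_{\bl}(\theta,\eta)\le f_{\lambda_*}(\theta,\xi')+(1-t)\nu_*D^2$. Adding $\nu\|\eta-\xi\|^2=t\nu_*D^2$ proves the claim.

4) Suprema and infima preserve a Lipschitz constant in $\theta$. For the data argument, given $\xi,\xi',\zeta\in\Xi$, put $\zeta'=\mathrm{Proj}_\Xi(\zeta+\xi'-\xi)$. Then $\|\zeta'-\zeta\|\le\|\xi'-\xi\|$ and $\|\zeta'-\xi'\|\le\|\zeta-\xi\|$. Comparing $\zeta$ with $\zeta'$ shows that $f_{\bl}$ is $L$-Lipschitz in $\xi$. The same comparison for $\eta$ shows that $g$ is too. Finally, $Ls-as^2\le L^2/(4a)$ for all $s\ge0$, which bounds $f_a-l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Lemma~\ref{lem:monotone} with $\theta'=\theta_s$ and $v'=0$ gives
\begin{equation}\label{eq:drift}
v^\top(\theta-\theta_s)\ge\gamma\|\theta-\theta_s\|^2\qquad\text{for all }v\in\partial J_{\PP(\theta)}(\theta).
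\end{equation}

1) The conditional mean of $w_t$ given the past belongs to $\partial J_{\PP(\theta_t)}(\theta_t)$. By \eqref{eq:drift}, the conditional mean of $v_t^\top(\theta_t-\theta_s)$ is at least
\[
\gamma\|\theta_t-\theta_s\|^2-e\|\theta_t-\theta_s\|\ge\frac\gamma2\|\theta_t-\theta_s\|^2-\frac{e^2}{2\gamma}.
\]
Put $y_t=\E\|\theta_t-\theta_s\|^2-e^2/\gamma^2$. Since the projection is nonexpansive,
\[
y_{t+1}\le\frac{t}{t+2}\,y_t+\frac{4G^2}{\gamma^2(t+2)^2}.
\]
Thus $(t+1)(t+2)y_{t+1}\le t(t+1)y_t+4G^2/\gamma^2$. Summing over $t=0,\dots,n-1$ proves the claim.

2) Coupling each sampled agent with itself shows that $\hat\PP(\cdot)$ is $(2,\varepsilon)$-sensitive. Extend $g$ in its first argument by $\tilde g(y,\xi)=\min_{\theta\in\Theta}\{g(\theta,\xi)+G\|y-\theta\|\}$. This function is convex and $G$-Lipschitz on $\R^p$, and it agrees with $g$ on $\Theta$. Since $\theta_s$ minimizes $\E\,\tilde g(\cdot,x(\theta_s,\omega))$ over $\Theta$, this expectation has a subgradient $\bar w$ at $\theta_s$, as a function on $\R^p$, with $\bar w^\top(\theta-\theta_s)\ge0$ for all $\theta\in\Theta$.

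For a finite expectation of finite convex functions, every subgradient is the expectation of a measurable selection of subgradients \cite[Ch.~7]{shapiro}. Hence $\bar w=\E\,w(\omega)$, where $w(\omega)$ is a subgradient of $\tilde g(\cdot,x(\theta_s,\omega))$ at $\theta_s$ and $\|w(\omega)\|\le G$. It follows that
\[
v=\frac1n\sum_{i=1}^nw(\omega_i)-\bar w\in\partial J_{\hat\PP(\theta_s)}(\theta_s),\qquad\E\|v\|^2\le\frac{G^2}{n}.
\]
Apply \eqref{eq:drift} to the map $\hat\PP(\cdot)$ at the point $\theta_s$. This gives $\gamma\|\theta_s-\hat\theta_s\|\le\|v\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gibbs}]
\emph{Step 1: accuracy.} This estimate is standard \cite{kalai}. Translate and subtract a constant so that $J_\PP$ has minimum $0$ at the origin, and let $Z(\beta)=\int_\Theta\exp(-\beta J_\PP)\,d\theta$. For $0<c<1$ we have $c\Theta\subset\Theta$ and $J_\PP(c\theta)\le cJ_\PP(\theta)$, so $Z(\beta/c)\ge c^pZ(\beta)$. Thus $\beta^pZ(\beta)$ is nondecreasing. Differentiating its logarithm at $\beta=1/\tau$ shows that the Gibbs expectation of $J_\PP$ is at most $p\tau$. Jensen's inequality gives the first claim.

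\emph{Step 2: the bound in $W_2$.} Let $(X,Y)$ be a $W_2$-optimal coupling of $\PP$ and $\QQ$, and let $w=W_2(\PP,\QQ)>0$. Fix a unit vector $u$. For $s\in[0,1]$ and $z\in\R$, put
\[
J(\theta,s)=\E\,g\big(\theta,(1-s)X+sY\big),\qquad
\Phi(z,s)=\tau\log\int_\Theta\exp\Big(\frac{zu^\top\theta-J(\theta,s)}{\tau}\Big)d\theta .
\]
The quantity $\E\|(1-s)X+sY\|^2-w^2s^2$ is affine in $s$. By claim 2 of Lemma~\ref{lem:g}, $J-\nu w^2s^2$ is therefore concave in $s$, and $J-\frac m2\|\theta\|^2+\lambda w^2s^2$ is jointly convex. We deduce that
\begin{equation}\label{eq:twosided}
\Phi+\nu w^2s^2\ \text{ is jointly convex},\qquad\Phi-\lambda w^2s^2-\frac{z^2}{2m}\ \text{ is jointly concave}.
\end{equation}
The first statement follows from H\"older's inequality. The second follows from Pr\'ekopa's theorem, which states that marginals of log-concave functions are log-concave \cite{prekopa}. It applies because
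\[
J-zu^\top\theta+\lambda w^2s^2+\frac{z^2}{2m}=\Big(J-\frac m2\|\theta\|^2+\lambda w^2s^2\Big)+\frac m2\Big\|\theta-\frac{zu}{m}\Big\|^2
\]
is convex in $(\theta,z,s)$.

Let $N\ge1$ be an integer, $k=1/(2N)$ and $a=2mKwk$. For $s\in[k,1-k]$, consider the second differences
\[
D_\pm(s)=\Phi(a,s\pm k)+\Phi(-a,s\mp k)-2\Phi(0,s).
\]
By \eqref{eq:twosided}, both lie in $[-2\nu w^2k^2,\ 2\lambda w^2k^2+a^2/m]$. Since $\lambda+\nu=2mK^2$,
\[
D_+(s)-D_-(s)\le a^2/m+4mK^2w^2k^2=4akKw .
\]
Sum over $s=k,3k,\dots,1-k$. The left side telescopes, and we get
\[
\frac{\Phi(a,1)-\Phi(-a,1)}{2a}-\frac{\Phi(a,0)-\Phi(-a,0)}{2a}\le Kw .
\]
As $N\to\infty$, the left side tends to $u^\top(A_\tau(\QQ)-A_\tau(\PP))$. Hence $A_\tau$ is $K$-Lipschitz in $W_2$.

\emph{Step 3: the bound in $W_1$.} The derivative $\partial_z^2\Phi(0,0)$ equals the Gibbs variance of $u^\top\theta$ divided by $\tau$. By \eqref{eq:twosided}, this variance is at most $\tau/m$, whatever the input distribution. Along the mixtures $\PP_s=(1-s)\PP+s\QQ$,
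\[
\frac{d}{ds}\,u^\top A_\tau(\PP_s)=-\frac1\tau\,\mathrm{Cov}\big(u^\top\theta,\ J_\QQ(\theta)-J_\PP(\theta)\big),
\]
where the covariance is under the Gibbs distribution of $J_{\PP_s}$. Claim 4 of Lemma~\ref{lem:g} gives $|J_\QQ-J_\PP|\le LW_1(\PP,\QQ)$. By the Cauchy--Schwarz inequality, $A_\tau$ is $K_1$-Lipschitz in $W_1$.

\emph{Step 4: interpolation.} Now let $(X,Y)$ be optimal for $w=W_r(\PP,\QQ)>0$, and put $\rho=(K_1/K)^{2/r}$. Define $Y'=Y$ if $\|X-Y\|\le\rho w$, and $Y'=X$ otherwise. Then
\[
\E\|X-Y'\|^2\le\rho^{2-r}w^2,\qquad\E\|Y'-Y\|\le\rho^{1-r}w .
\]
Apply Step 2 to the laws of $X$ and $Y'$, and Step 3 to the laws of $Y'$ and $Y$. This gives
\[
\|A_\tau(\PP)-A_\tau(\QQ)\|\le\big(K\rho^{1-r/2}+K_1\rho^{1-r}\big)w=2K(K_1/K)^{2/r-1}w .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
\emph{Upper bound for $r\ge2$.} Since $W_2\le W_r$, this follows from claim 1 of Corollary~\ref{cor:main} by letting $\lambda\uparrow3\nu_0$.

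\emph{Upper bound for $r<2$.} Put
\[
B=6p^{2/r-1}L^2\varepsilon^2/m,\qquad\lambda=\nu=L^2/B,\qquad\tau=B/p .
\]
Then $K=L/\sqrt{mB}$ and $K_1=\sqrt p\,K$. By Lemma~\ref{lem:gibbs}, the map $\theta\mapsto A_\tau(\PP(\theta))$ is a contraction with factor $2Kp^{1/r-1/2}\varepsilon=2/\sqrt6$. Let $\theta_\infty$ be its fixed point, and write $J=J_{\PP(\theta_\infty)}$. For $\theta\in\Theta$ and $D=\|\theta-\theta_\infty\|$, Lemma~\ref{lem:gibbs} and strong convexity give
\[
J(\theta_\infty)-B\le J\Big(\frac{\theta+\theta_\infty}{2}\Big)\le\frac{J(\theta)+J(\theta_\infty)}{2}-\frac m8D^2 .
\]
By Lemma~\ref{lem:g} and $W_1\le W_r$, we have $\PR(\theta_\infty)\le J(\theta_\infty)$ and $J(\theta)\le\PR(\theta)+L\varepsilon D+B/2$. Therefore
\[
\PR(\theta_\infty)-\PR(\theta)\le\frac52B+L\varepsilon D-\frac m4D^2\le\frac52B+\frac{L^2\varepsilon^2}{m}\le16p^{2/r-1}\frac{L^2\varepsilon^2}{m}.
\]

\emph{A constraint on every convergent scheme.} Let $\Xi=\R$, and fix an $(r,\varepsilon)$-convergent scheme. For a finitely supported $\PP$, let $s_\PP$ be a rest state for the constant map with value $\PP$, and put $M(\PP)=O(s_\PP)$. The state $s_\PP$ is also at rest under any other map that sends $M(\PP)$ to $\PP$. If that map is $(r,\varepsilon)$-sensitive, the scheme's limit under it must be $M(\PP)$. We claim that
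\begin{equation}\label{eq:necessary}
\|M(\PP)-M(\QQ)\|\le W_r(\PP,\QQ)/\varepsilon .
\end{equation}
Suppose not. Take an optimal coupling $(X,Y)$, and set
\[
t(\theta)=\min\Big\{1,\frac{\|\theta-M(\PP)\|}{\|M(\QQ)-M(\PP)\|}\Big\}.
\]
The map sending $\theta$ to the law of $X+t(\theta)(Y-X)$ is then $(r,\varepsilon)$-sensitive. It sends $M(\PP)$ to $\PP$ and $M(\QQ)$ to $\QQ$. The scheme would have two different limits, a contradiction.

\emph{Lower bound for $r\ge2$.} Let $\Theta$ be the centered ball of radius $a=L\varepsilon/m$, and let $l(\theta,\zeta)=\frac m2\|\theta\|^2+L\zeta$. Put $\bar\theta=M(\delta_0)$ and $\PP(\theta)=\delta_{-\varepsilon\|\theta-\bar\theta\|}$. This map is $(r,\varepsilon)$-sensitive and sends $\bar\theta$ to $\delta_0$. The limit is therefore $\bar\theta$, and $\PR(\bar\theta)\ge0$. Some $\theta$ with $\|\theta\|=a$ satisfies $\|\theta-\bar\theta\|\ge a$. At that point, $\PR(\theta)\le ma^2/2-L\varepsilon a=-L^2\varepsilon^2/(2m)$.

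\emph{Lower bound for $r<2$.} Put
\[
a=\frac{L\varepsilon p^{1/r-1}}{2m},\qquad k=\frac{a\varepsilon p^{1/r}}{2},\qquad\text{so that}\quad Lk=mpa^2 .
\]
Let $\psi$ be the $1$-Lipschitz function that equals $z$ on $[-k,k]$ and vanishes outside $(-2k,2k)$. On $\Theta=[-a,a]^p$, define
\[
l(\theta,\zeta)=\frac m2\|\theta\|^2-\frac La\sum_{i=1}^p\theta_i\,\psi(\zeta-4ki).
\]
The translates of $\psi$ have supports with disjoint interiors, so $l$ is $L$-Lipschitz in $\zeta$. For $\sigma\in\{-1,1\}^p$, let $\PP_\sigma=\frac1p\sum_i\delta_{4ki+k\sigma_i}$. The risk under $\PP_\sigma$ equals $\frac m2\|\theta-a\sigma\|^2$ up to an additive constant.

If $\sigma$ and $\sigma'$ differ only in coordinate $i$, then $W_r(\PP_\sigma,\PP_{\sigma'})\le2kp^{-1/r}=a\varepsilon$. By \eqref{eq:necessary}, the $i$-th coordinates of $M(\PP_\sigma)$ and $M(\PP_{\sigma'})$ differ by at most $a$. Their targets $a\sigma_i$ and $a\sigma'_i$ differ by $2a$. Hence
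\[
\big(M_i(\PP_\sigma)-a\sigma_i\big)^2+\big(M_i(\PP_{\sigma'})-a\sigma'_i\big)^2\ge a^2/2 .
\]
Average over $\sigma$ and sum over $i$. Some $\sigma$ then satisfies $\|M(\PP_\sigma)-a\sigma\|^2\ge pa^2/4$. Under the constant map with value $\PP_\sigma$, the limit has suboptimality at least
\[
\frac{mpa^2}{8}=\frac{p^{2/r-1}}{32}\cdot\frac{L^2\varepsilon^2}{m}.\qedhere
\]
\end{proof}

\end{document}
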